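# Minimax rates for the random effects variance in semiparametric mixed effects models with clusters of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing, prediction and bootstrap inference in mixed effects models all require the variance of the random effects. We determine how well it can be estimated in the nested-error model with $q$ clusters of a common size $n\ge2$. The mean is $\beta$-Hölder in $k$ covariates, with $\beta$ known. Each cluster has its own unknown covariate density, bounded above and below but not assumed smooth. With $\beta_1=\min(\beta,1)$, the minimax risk is

$$q^{-1/2}+\min\Big\{(qn^2)^{-2\beta/k},\ \big(q^{2\beta+\beta_1}n^{3\beta+\beta_1}\big)^{-1/(k+2\beta_1)}\Big\}$$

up to a factor $q^{o(1)}$, uniformly in $n$. For $n\asymp q^\nu$, root-$q$ estimation is possible if $\beta>k/(4+8\nu)$ and impossible if $\beta<k/(4+8\nu)$. For clusters of fixed size we also find the pointwise minimax exponent for a Hölder covariance function in the fully nonparametric model with heteroscedastic errors.

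*AMS subject classifications:* 62G08, 62C20, 62J10.

*Keywords:* Mixed effects models; Variance components; Minimax rates; Random design; Small area statistics.

## 1. Introduction

Mixed effects models are a standard tool for longitudinal, clustered and small area data, and their mean function is now often left nonparametric. The weights of the smoother, the predictors of the random effects and the resampling schemes all depend on the variance components. González Manteiga et al. [4] derive the asymptotics of their kernel and bootstrap methods with these components known, on the grounds that they can be estimated at parametric rates. They also note that the corresponding theory in the fully nonparametric setting is open [4, Appendix A.2]. This article determines which rates are attainable.

Consider the one-way model

$$y_{ij}=m(x_{ij})+v_i(z_{ij})+\varepsilon_{ij},\qquad j=1,\dots,n,\quad i=1,\dots,q,\tag{1.1}$$

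where $x_{ij}\in[0,1]^k$, $z_{ij}$ consists of the first $r$ coordinates of $x_{ij}$, and the centered random functions $v_i$ have covariance function $\gamma$. Its most widely used special case is the *nested-error model*

$$y_{ij}=m(x_{ij})+b_i+\varepsilon_{ij},\qquad \operatorname{Var}(b_i)=B.\tag{1.2}$$

Areas, schools and hospitals differ in their composition, so we let cluster $i$ have its own covariate density $f_i$. Then

$$\operatorname{Cov}(y_{i1},y_{i2})=B+\operatorname{Var}\Big(\int mf_i\Big).$$

If all $f_i$ coincide, as in the asymptotic analysis of [4], a sample covariance estimates $B$ at rate $q^{-1/2}$. Otherwise cluster effects have to be separated from composition effects.

Variance components have been estimated in semiparametric models by Sun et al. [11] and Lombardía and Sperlich [6], and Li et al. [5] give minimax bounds for sparse linear means. For independent observations, the effect of a rough mean on the estimation of the error variance was studied in [13,8,9]. The best results for designs without smoothness are those of Aronow and Lopatto [1]. For a constant error variance and $\beta<k/4$, they obtain the exponent $4\beta/(k+4\beta)$ if $\beta\le1$ and $2(\beta+1)/(k+4)$ if $\beta>1$. The latter upper bound is also due to Dobriban et al. [2]. These results do not cover $B$, which is a covariance between observations at different covariate values. Our contribution has three parts.

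First, we find the minimax exponent for $B$ for every smoothness, dimension and common cluster size, under assumptions A1–A4 below. There are up to three regimes. The threshold for root-$q$ estimation is governed by $qn^2$ rather than by the sample size $qn$.

Second, we give estimators that attain the exponent. They project the residuals on the lower half of the spectrum of a matrix that compares the covariates of different clusters. This removes composition effects down to cells of volume $1/(qn^2)$, although for large $n$ almost all such cells are empty.

Third, for fixed $n$ we find the minimax exponent for a value of $\gamma$ in (1.1).

Several ingredients are borrowed. Independent pilot fits for the two factors of a product come from [7]. The deletion of the diagonal of a sparse Gram matrix comes from [3]. Differences of close pairs corrected by interpolation come from [1,2]. From [1] we also take the separated representation of interpolation polynomials, the reweighting of priors that cancels a normalizing constant, and the comparison over components of a random graph. The coefficients in (A.8) are those of Smolyak's formula [10]. All that we need from these sources is proved below.

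Section 2 treats model (1.2), Section 3 treats model (1.1), and Section 4 concludes. The proofs are in the Appendix.

## 2. Variance estimation in the nested-error model

### 2.1. The minimax rate

Fix $k\ge1$, $\beta>0$ and $R\ge10$. The norm $\|\cdot\|_{C^\beta}$ controls the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant of the highest ones. Clusters are independent and identically distributed (i.i.d.), and we assume the following.

**A1.** The $f_i$ are unobserved random densities on $[0,1]^k$ with $1/2\le f_i\le2$. Their law is unknown. Given $f_i$, the pairs $(x_{ij},\varepsilon_{ij})$, $j\le n$, are i.i.d. with $x_{ij}\sim f_i$.

**A2.** The conditional law of $\varepsilon_{ij}$ depends only on $x_{ij}$. It has mean zero and fourth moment at most $R$.

**A3.** The $b_i$ are independent of the densities, covariates and errors. They have mean zero and fourth moment at most $R$.

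**A4.** $\|m\|_{C^\beta}\le R$.

Let $\mathcal R(q,n)=\inf_{\widehat B}\sup E|\widehat B-B|$, where the supremum is over A1–A4. Put $N=qn$, $M=qn^2$, $\beta_1=\min(\beta,1)$ and

$$\psi_1=M^{-2\beta/k},\qquad \psi_2=\big(q^{2\beta+\beta_1}n^{3\beta+\beta_1}\big)^{-1/(k+2\beta_1)},\qquad\psi=\min(\psi_1,\psi_2).$$

**Theorem 1.** *For every $\epsilon>0$ there are $c,C,q_*>0$, depending only on $k,\beta,R,\epsilon$, such that for all $q\ge q_*$ and all $n\ge2$,*

$$c\,\big(q^{-1/2}+q^{-\epsilon}\psi\big)\le\mathcal R(q,n)\le C\,\big(q^{-1/2}+\psi\log^5q\big).$$

*The lower bound holds already for Gaussian random effects, homoscedastic Gaussian errors, and densities with $\|f_i-1\|_\infty=o(1)$.*

**Remark 1.** Let $n\asymp q^\nu$ and $\beta<k/4$, and set

$$\nu_1=\frac{k-4\beta}{8\beta+k(\beta-\beta_1)},\qquad \nu_2=\frac{k-4\beta}{8\beta}.$$

The theorem gives the following exponents.

| Cluster sizes | Limit of $-\log\mathcal R/\log q$ |
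|---|---|
| $0\le\nu\le\nu_1$ | $\{2\beta+\beta_1+\nu(3\beta+\beta_1)\}/(k+2\beta_1)$ |
| $\nu_1\le\nu\le\nu_2$ | $2\beta(1+2\nu)/k$ |
| $\nu\ge\nu_2$ | $1/2$ |

The middle regime is nondegenerate exactly when $\beta>1$. For $\nu>\nu_2$ the risk is of exact order $q^{-1/2}$.

**Remark 2.** Take $\beta=2$, $k=12$ and a constant error variance $\sigma^2$. With bounded clusters the exponent for $B$ is $5/14$. This is below the exponent $3/8$ that [1,2] attain for $B+\sigma^2$ from one observation per cluster. For $1/4<\nu<1/3$, on the other hand, $B$ is estimable at rate $q^{-1/2}$. Yet the lower bound of [1], applied with $B=0$, shows that no estimator of $\sigma^2$ then has root mean squared error $O(q^{-1/2})$ uniformly.

We shall use the identity

$$\psi_2=\psi_1\,n^{(\beta-\beta_1)/k}\,(q\psi_2^2)^{-\beta_1/k}.\tag{2.1}$$

It shows in particular that $\psi_2\le\psi_1$ implies $\psi_2\ge q^{-1/2}$.

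### 2.2. Two ways to estimate the variance

Write $\Lambda=\log q$ and $s=\beta/k$. Distances between covariates are in the maximum norm, while $|\cdot|$ is the Euclidean norm.

Take disjoint groups $I_0,I_1,I_2$ of $q_0=\lfloor q/3\rfloor$ clusters. Let $\mathcal V_l$ be the space of piecewise polynomials of degree less than $\beta$ on the $K_l=2^{lk}$ dyadic cubes of side $2^{-l}$. Let $\phi_l(x)$ be the vector of an orthonormal basis of $\mathcal V_l$ whose elements are each supported in one cube. Let $l_0$ and $l_1$ be the largest integers with $K_{l_0}\le q/\Lambda^2$ and $K_{l_1}\le M$.

**Step 1.** For $a=1,2$, fit $\widehat m_a\in\mathcal V_{l_0}$ by least squares to the first observations of the clusters in $I_a$. Form the vector $\mathbf R_a=(y_{ia}-\widehat m_a(x_{ia}))_{i\in I_0}$.

**Step 2.** Let $n'=\lfloor(n-1)/2\rfloor$. For $i\in I_0$, let column $i$ of $\widehat F_l$ be the average of $\phi_l(x_{ij})$ over the last $n'$ observations of cluster $i$. Put

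$$\widehat G=\sum_{l=l_0}^{l_1}K_l^{-2s}\operatorname{off}\big(\widehat F_l^{\top}\widehat F_l\big),$$

where $\operatorname{off}$ sets the diagonal to zero. Let $P$ be the orthogonal projection on eigenvectors belonging to the $\lceil q_0/2\rceil$ smallest eigenvalues of $\widehat G$. If $n=2$ or $s>1/4$, take $P=I$ instead.

The first estimator is

$$\widehat B_1=\mathbf R_1^\top P\,\mathbf R_2/\operatorname{tr}P.$$

The second replaces $\mathbf R_2$ by differences of close pairs. Partition $[0,1]^k$ into cubes of side $h=1/\lceil N^{1/k}\rceil$. Let $D$ be the dimension of the space of polynomials of degree less than $\beta$. Fix $D$ balls in $(0,1)^k$, centered at a unisolvent set and so small that the Lagrange polynomials are uniformly bounded when one node is taken from each ball. Rescale these balls to every cube. Split $I_2$ into subgroups $I_{2,0},\dots,I_{2,D}$ of nearly equal size. For $0<t\le1$ put $\varrho=h(t/n)^{1/k}$.

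**Step 3.** Consider tuples of observations $(p,p_0,\dots,p_D)$, where $p=(i,j)$ has $i\in I_0$ and $2\le j\le n-n'$, and $p_a$ belongs to a cluster in $I_{2,a}$. Such a tuple is a *match* if all its covariates lie in one cube, $x_{p_0}$ is within $\varrho$ of $x_p$, and $x_{p_a}$ lies in the $a$th ball for $a\ge1$. Its contrast is

$$y_p-y_{p_0}-\{\Pi(x_p)-\Pi(x_{p_0})\},\tag{2.2}$$

where $\Pi$ is the polynomial interpolating the responses at $p_1,\dots,p_D$.

Let $T_i$ be the number of matches with $p$ in cluster $i$, and let $S_i$ be the sum of their contrasts. The second estimator is

$$\widehat B_2=\mathbf R_1^\top P\,\mathbf S\Big/\sum_{i\in I_0}T_iP_{ii}.$$

Both estimators are truncated to $[0,R]$ and set to zero when undefined. We use $\widehat B_2$ with $t=1/(q\psi_2^2)$ if $\psi_2<\psi_1$, and $\widehat B_1$ otherwise.

## 3. Covariance estimation in the fully nonparametric model

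Return to (1.1) with $1\le r\le k$. Fix $\alpha>0$ and replace A3 by the following.

**A3′.** The $v_i$ are centered measurable processes, independent of the densities, covariates and errors, with $\sup_zEv_i(z)^4\le R$ and $\|\gamma\|_{C^\alpha([0,1]^{2r})}\le R$.

**Theorem 2.** *Fix $n\ge2$ and $z,z'\in[0,1]^r$, and let*

$$e=\min\Big\{\frac{\alpha}{2\alpha+2r},\ \frac{2\beta+\beta_1}{k+2\beta_1(1+r/\alpha)}\Big\}.$$

*For every $\epsilon>0$ there are $c,C>0$ such that, for all large $q$,*

$$c\,q^{-e-\epsilon}\le\inf_{\widehat\gamma}\sup E|\widehat\gamma-\gamma(z,z')|\le C\,q^{-e},$$

*where the supremum is over A1, A2, A3′ and A4.*

The first exponent is the usual one for smoothing in $2r$ variables. It is the minimax exponent exactly when $\beta\ge k\alpha/\{4(\alpha+r)\}$. The lower bound uses heteroscedastic errors, which A2 allows, as does the model of [4].

## 4. Conclusions

When the composition of the clusters varies, a parametric rate for the random effects variance is not automatic. Up to factors $q^{o(1)}$, it is available exactly when $(qn^2)^{4\beta/k}\ge q$. Large clusters can therefore compensate for a rough mean or for many covariates.

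We have not determined the subpolynomial factors, and the estimators use the smoothness indices. Adaptation, unbalanced clusters, and Theorem 2 with growing $n$ are not treated here.

## Appendix

Throughout, $q$ is large, and constants do not depend on $q$ or, in A.1 and A.2, on $n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

### A.1. Appendix A: the upper bound in Theorem 1

We condition on all $f_i$. By discarding observations we may assume $n\le q^{k/\beta}$, since at that cluster size $\psi_1\Lambda^5$ is already below $q^{-1/2}$.

We use the matrix Bernstein inequality [12, Theorem 1.6]. Let $X_j$ be independent centered $d_1\times d_2$ matrices with $\|X_j\|\le b$, and let $v$ bound both $\|\sum EX_jX_j^\top\|$ and $\|\sum EX_j^\top X_j\|$. Then

$$\Pr\Big(\big\|\sum X_j\big\|\ge u\Big)\le(d_1+d_2)\exp\Big\{-\frac{u^2/2}{v+bu/3}\Big\}.$$

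**The pilot fits.** We have $|\phi_l(x)|^2\le CK_l$. Hence, with probability at least $1-C/q$, the empirical Gram matrix of each pilot fit has its spectrum in $[1/4,4]$. The complement adds $O(1/q)$ to the risk. We therefore fix covariates with this property for the pilot fits that the estimator uses.

Each dyadic cube then contains $O(q/K_{l_0})$ pilot observations, and the least squares weights are $O(K_{l_0}/q)$. Write $m-\widehat m_a=\bar m_a-\zeta_a$, where $\bar m_a=m-E\widehat m_a$. Polynomial reproduction gives $\|\bar m_a\|_\infty\le CK_{l_0}^{-s}$. The noise $\zeta_a(x)$ has variance $O(K_{l_0}/q)$ and is independent between cubes. Consequently

$$\mathbf R_a=\boldsymbol\mu_a+\mathbf b+\mathbf e_a,\qquad \mu_{a,i}=\int\bar m_af_i,\qquad E\mathbf e_a=0,\qquad\|\operatorname{Cov}\mathbf e_a\|\le C,\tag{A.1}$$

where $\mathbf b=(b_i)_{i\in I_0}$. For the last bound, note that $x_{ia}$ and $x_{i'a}$ share a cube with probability $O(1/K_{l_0})$. The off-diagonal covariances are thus $O(1/q)$.

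**Lemma 1.** *If $s\le1/4$, then $E|P\boldsymbol\mu_a|^2\le C\Lambda^5(1+qM^{-2s})$.*

**Proof.** For $n=2$ this follows from the bound on $\bar m_a$. Let $n\ge3$, so that $n'\asymp n$. Fix a level $l$ and drop its index. Put $F=E\widehat F$, $\Xi=\widehat F-F$ and $u_K=\sqrt{qK}/n$. Since $cq/\Lambda^2\le K\le M$, we have $q/n\le C\Lambda u_K$ and $K/n^2\le u_K$.

For a fixed matrix $A$, the product $A\Xi$ is a sum of independent centered matrices, one for each observation. Since $\int\phi\phi^\top f_i\preceq2I$, Bernstein's inequality and a union bound give

$$E\max_A\|A\Xi\|^2\le C\Lambda^2\max_A\Big\{\frac{q\|A\|^2+\|A\|_F^2}{n}+\frac{\sup_x|A\phi(x)|^2}{n^2}\Big\}.\tag{A.2}$$

Here the number and dimensions of the matrices $A$ may be polynomial in $q$. The bound also holds if some columns of $\Xi$ are set to zero.

Apply (A.2) to the projection $Q$ on the column space of $F$, to the identity, and to the coordinate projections belonging to the individual cubes. This gives, respectively,

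$$E\|Q\Xi\|^2\le C\Lambda^3u_K,\qquad E\|\Xi\|^2\le C\Lambda^4K/n,\qquad E\sup_x|\Xi^\top\phi(x)|^2\le C\Lambda^2qK.$$

Also $E\|\Xi\|_F^2\le CqK/n$.

Let $U$ be a uniformly random subset of $I_0$, and let $\Xi_U$ be $\Xi$ with the columns outside $U$ set to zero. Then $\operatorname{off}(\Xi^\top\Xi)=4E_U\,\Xi_U^\top\Xi_{U^c}$. Condition on $U$ and $\Xi_U$, and apply (A.2) to $\Xi_{U^c}$ with $A=\Xi_U^\top$. The preceding bounds yield

$$E\|\operatorname{off}(\Xi^\top\Xi)\|\le C\Lambda^3u_K.$$

Next, $F^\top\Xi+\Xi^\top F\succeq-\frac12F^\top F-2\|Q\Xi\|^2I$. The columns of $F$ have squared norm at most 2, so the diagonal entries of $F^\top F+2F^\top\Xi$ are at most $4+\|Q\Xi\|^2$. Therefore

$$\operatorname{off}(\widehat F^\top\widehat F)\succeq\tfrac12F^\top F-\big\{4+3\|Q\Xi\|^2+\|\operatorname{off}(\Xi^\top\Xi)\|\big\}I.$$

Sum over the $O(\Lambda)$ levels, using $K^{-2s}u_K\le qM^{-2s}$, which holds because $s\le1/4$. With $G=\sum_lK_l^{-2s}F_l^\top F_l$ we obtain a random $\tau\ge0$ such that

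$$\widehat G\succeq\tfrac12G-\tau I,\qquad E\tau\le C\Lambda^4(1+qM^{-2s}).$$

The matrix $\widehat G$ has trace zero and no eigenvalue below $-\tau$. Its $\lceil q_0/2\rceil$ smallest eigenvalues are therefore at most $\tau$. Thus $v^\top Gv\le4\tau$ for every unit vector $v$ in the range of $P$.

Since $\bar m_a-m\in\mathcal V_{l_0}$, successive orthogonal projections give $\bar m_a=\sum_{l=l_0}^{l_1}m_l+m_*$ with $m_l\in\mathcal V_l$, $\|m_l\|_2\le CK_l^{-s}$ and $\|m_*\|_2\le CM^{-s}$. For $v$ as above,

$$|v^\top\boldsymbol\mu_a|\le C\sum_lK_l^{-s}|F_lv|+C\sqrt q\,M^{-s}\le C\sqrt{\Lambda\tau}+C\sqrt q\,M^{-s}.$$

Taking the supremum over $v$ proves the lemma. ∎

**The matches.** A contrast (2.2) equals $b_i$ plus a variable independent of $\mathbf b$. Given the covariates, this variable has bounded second moment, and its mean is the increment of the interpolation error of $m$ between $x_{p_0}$ and $x_p$. That increment is $O(h^{\beta-\beta_1}\varrho^{\beta_1})$. Indeed, for $\beta\le1$ the interpolant is constant, and for $\beta>1$ the error has gradient $O(h^{\beta-1})$.

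A given tuple is a match with probability of exact order $\varrho^kh^{kD}$. Since $Nh^k\asymp1$ and $nN\varrho^k\asymp t$, we get $ET_i\asymp t$.

Given the covariates of one match, the expected number of matches that share a cluster with it is bounded. If they share an observation, every new observation has at most $N$ choices and must fall in a specified cube. If they do not, there are $O(nN^{D+1})$ possible tuples, each a match with probability $O(\varrho^kh^{kD})$. Tuples with no common cluster are independent. Hence, writing $S_i=T_ib_i+\widetilde S_i$ and $\mathbf d=E\widetilde{\mathbf S}$, and summing covariances along rows,

$$ET_i\asymp t,\qquad\|\operatorname{Cov}\mathbf T\|+\|\operatorname{Cov}\widetilde{\mathbf S}\|\le Ct,\qquad |d_i|\le Ct.\tag{A.3}$$

More precisely,

$$|d_i|\le Ct\,M^{-s}n^{(\beta-\beta_1)/k}t^{\beta_1/k}.\tag{A.4}$$

The estimator $\widehat B_1$ has the same form as $\widehat B_2$, with $T_i=t=1$, $\mathbf S=\mathbf R_2$ and $\mathbf d=\boldsymbol\mu_2$. By (A.1), it also satisfies (A.3).

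**The risk.** In both cases $\mathbf b$, $\mathbf e_1$ and $(\mathbf T,\widetilde{\mathbf S})$ are independent. With $\mathsf T=\operatorname{diag}(\mathbf T)$,

$$\begin{aligned}\mathbf R_1^\top P\mathbf S-B\operatorname{tr}(P\mathsf T)-\boldsymbol\mu_1^\top P\mathbf d={}&\boldsymbol\mu_1^\top P(\widetilde{\mathbf S}-\mathbf d)+\boldsymbol\mu_1^\top P\mathsf T\mathbf b+\mathbf e_1^\top P\mathbf S\\&+\mathbf b^\top P\widetilde{\mathbf S}+\{\mathbf b^\top P\mathsf T\mathbf b-B\operatorname{tr}(P\mathsf T)\}.\end{aligned}$$

By (A.1) and (A.3), each term on the right has second moment $O(qt)$. The denominator $\operatorname{tr}(P\mathsf T)$ has mean at least $cqt$ and variance $O(qt)$ given $P$. Chebyshev's inequality and the truncation give

$$E|\widehat B-B|\le C(qt)^{-1/2}+C\,E|\boldsymbol\mu_1^\top P\mathbf d|/(qt).$$

For $\widehat B_1$ with $s\le1/4$, Lemma 1 bounds the last term by $C\Lambda^5(q^{-1}+\psi_1)$. If $s>1/4$, that term is at most $CK_{l_0}^{-2s}=O(q^{-1/2})$.

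If $\psi_2<\psi_1$, then $\psi_1>q^{-1/2}$, so $s<1/4$ and $qM^{-2s}\ge1$. For $\widehat B_2$ with $t=1/(q\psi_2^2)$, Lemma 1, (A.4) and (2.1) bound the risk by $C\Lambda^{5/2}\psi_2$. This proves the upper bound. ∎

### A.2. Appendix B: the lower bound in Theorem 1

The bound $cq^{-1/2}$ holds even when Gaussian $b_i$ are observed directly. We may therefore assume $\psi\ge q^{-1/2}$, which implies $M\le q^{k/(4\beta)}$. Put $\Delta=q^{-\epsilon}\psi$. We compare Gaussian models with

$$H_+:\ (B,\sigma^2)=(1,1),\qquad H_-:\ (B,\sigma^2)=(1+\Delta,1-\Delta).$$

It suffices to find priors on $m$ and on the law of $f_i$ under which the two distributions of the data have total variation distance $o(1)$. The maximal risk of every estimator is then at least $\Delta(1-o(1))/2$.

Observations are indexed by $p$. Let $Z$ be the $N\times q$ matrix of cluster indicators. The covariance matrices of $(b_i+\varepsilon_{ij})$ under the two hypotheses are

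$$V=I+ZZ^\top\quad\text{and}\quad V+\Delta\Gamma_0,\qquad\text{where }\Gamma_0=ZZ^\top-I.$$

The priors will make the mean under $H_+$ imitate the additional covariance $\Delta\Gamma_0$.

Set $\delta=\epsilon k/(8\beta)$, and define new scales $h\ge h_*$ by $Nh^k=Mh_*^k=q^{-\delta}$. Let $L\ge0$ be the least integer with $2^{kL}\ge q\psi^2$, so that $L=O(\Lambda)$. For $0\le l\le L$ put

$$\tau_l=2^{-l}h_*/h,\qquad\kappa_l=\min(h_*^\beta,h^\beta\tau_l^{\beta_1})=h_*^\beta\min\big(1,n^{(\beta-\beta_1)/k}2^{-l\beta_1}\big).$$

The last expression and (2.1) give

$$\kappa_l\kappa_{l'}\ge\kappa_0\kappa_L\ge cq^{-\epsilon/4}\psi\qquad\text{whenever }l+l'\le L.\tag{A.5}$$

#### The geometry of the design

The *cells* are the overlapping cubes $h(\mathbf c+[-3,3]^k)$, $\mathbf c\in\mathbb Z^k$, that meet $[0,1]^k$. An observation is *crowded* if another one lies within $2h_*$ of it, and *isolated* otherwise. Join two crowded observations if they belong to the same cluster or lie within $6h$ of each other. *Components* refer to this graph.

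**Lemma 2.** *There is a constant $J$ such that the following event $\mathcal G$ has probability $1-o(1)$, uniformly under A1. Every cell and every component has at most $J$ observations, and any two crowded observations of one cluster are more than $12h$ apart.*

**Proof.** Condition on the densities. The probability that some cell has more than $J$ observations is at most $Ch^{-k}(CNh^k)^{J+1}$. This tends to zero for large $J$.

A component can be explored from a close pair, meaning a pair within $2h_*$, by steps of three kinds:

- add an observation close to a current one;
- add a new close pair with one member in a current cluster;
- add a new close pair with one member within $6h$ of a current observation.

The expected number of starting pairs is $O(N^2h_*^k)=O(q)$. The steps multiply the expected count by $O(Nh_*^k)$, $O(nNh_*^k)$ and $O(Nh^k\cdot Nh_*^k)$, respectively. Each of these is $O(q^{-\delta})$. So with probability tending to one, no exploration has $\lfloor1/\delta\rfloor+1$ steps.

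Two crowded observations of one cluster are either within $4h_*$ of each other, or have distinct close partners outside the pair. The expected number of such pairs within $12h$ is thus at most $Cqn^2\{h_*^k+h^k(Nh_*^k)^2\}=o(1)$. ∎

#### Two auxiliary lemmas

Fix a smooth $\chi\ge0$ supported in $[-1,1]^k$ with $\sum_{\mathbf c\in\mathbb Z^k}\chi(x-\mathbf c)^2=1$.

**Lemma 3.** *For each $l\le L$ there are measures $\nu_{l,d}$, $1\le d<J$, of mass at most $C\Lambda^J\tau_l^{-\beta_1}$, on tuples of functions $(A_0,\dots,A_d,F)$, with the following properties. The $A_j$ are bounded by one and supported in $[-3,3]^k$. The function $F$ is supported in $[-1,1]^k$ and $\|F\|_{C^\beta}\le1$. For every set $S\subset[-3,3]^k$ of at most $J$ points, distinct $x_0,x_1\in S$, and $x\in S$,*

$$\sum_d\int\sum_{x_2,\dots,x_d}\ \prod_{j=0}^dA_j(x_j)\,F(x)\,d\nu_{l,d}=\chi(x_1)^2\,\theta_l(x_1,S)\,1\{x=x_1\}.$$

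*The inner sum is over ordered tuples of distinct points of $S\setminus\{x_0,x_1\}$. Moreover $0\le\theta_l\le1$, and $\theta_l(x_1,S)=1$ unless $\prod_{x'\in S\setminus\{x_1\}}|x'-x_1|\le C\tau_l$.*

**Proof.** First let $S=\{x_0,\dots,x_g\}$ have a given size. Write $u_j=x_j-x_1$ and $\tau=\tau_l$. All products below are over $j\ne1$.

If $\beta>1$, take a smooth $\rho\ge0$ supported in an annulus, with $\sum_{a\ge0}\rho(2^au)=1$ on $[-6,6]^k\setminus\{0\}$. Put

$$H(x)=\chi(x_1)\chi(x)\sum_{(a_j):\ \prod2^{a_j}\le1/\tau}\ \prod\rho(2^{a_j}u_j)\Big\{1-\frac{(x-x_1)^\top u_j}{|u_j|^2}\Big\}.$$

If $\beta\le1$, take a smooth $\rho_0$ with values in $[0,1]$, equal to one for $|u|\le1/2$ and to zero for $|u|\ge1$. Put

$$H(x)=\chi(x_1)\chi(x)\,\rho_0\big((x-x_1)/\tau\big)\prod\{1-\rho_0(u_j/(2\tau))\}.$$

In both cases $H$ has the required values on $S$.

For a fixed smooth, compactly supported $\varphi$, Fourier inversion writes $\varphi((x'-x)/u)$ as a mixture of products of a sine or cosine in $x$ and one in $x'$. The mass of the mixture is bounded uniformly in $u>0$. In the first case, factor $j$ therefore separates with mass $O(2^{a_j})$, and there are $O(\Lambda^J)$ terms. In the second case, only the normalization of $F$ contributes an unbounded factor. It costs $O(\tau^{-\beta})$, because $\chi(x)\cos(\omega^\top x/\tau)$ and its sine analogue have $C^\beta$ norm at most $C(1+|\omega|/\tau)^\beta$. Thus $H(x)$ is a mixture of products $A_0(x_0)\cdots A_g(x_g)F(x)$ with the stated mass.

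For a set of unknown size, sum over $g$ and over ordered choices of $x_2,\dots,x_g$, and divide by $(g-1)!$. Multiply by the indicator that no point of $S$ is left over. This indicator is the sum over $j\ge0$ of $(-1)^j/j!$ times the number of ordered $j$-tuples of distinct remaining points. It is obtained by appending factors $A=1_{[-3,3]^k}$. Signs are absorbed into $A_0$. ∎

**Lemma 4.** *For integers $1\le D'\le J'$ there are two finite lists $(\mathbf a^{+,j})_j$ and $(\mathbf a^{-,j})_j$ in $[-1,1]^{D'}$, of equal length, with the following property. For every polynomial $Q$ of degree at most $J'$, the difference $\sum_jQ(\mathbf a^{+,j})-\sum_jQ(\mathbf a^{-,j})$ is the coefficient of $a_1\cdots a_{D'}$ in $Q$.*

**Proof.** Let $v(\mathbf a)\in\mathbb R^g$ list the nonconstant monomials of degree at most $J'$. The partial derivatives of $v$ at interior points span $\mathbb R^g$, since otherwise a nonzero polynomial without constant term would be constant. Hence $(\mathbf a^1,\dots,\mathbf a^g)\mapsto\sum_jv(\mathbf a^j)$ is a submersion at some point.

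The additive group generated by the values of $v$ thus has nonempty interior, so it is all of $\mathbb R^g$. In particular it contains the unit vector belonging to $a_1\cdots a_{D'}$. Pad the shorter of the resulting lists with zeros. ∎

#### Elementary perturbations

Put $\eta=q^{-\epsilon/(8J+8)}$. A *perturbation* is a random pair, consisting of a weight $W(x,u)$ and a mean function $m(x)$, which depends on parameters $a_j\in[-1,1]$. The argument $u\in[-2,2]$ is a mark. We use two kinds.

For the *basic* kind, let $\varphi(x)=\sum_{\mathbf c}\zeta_{\mathbf c}\chi(x/h_*-\mathbf c)$ with independent standard normal $\zeta_{\mathbf c}$, and set

$$W=\exp\{\eta a_0u\varphi(x)-\eta^2a_0^2u^2/2\},\qquad m=\eta a_1h_*^\beta\varphi.$$

Write $K_{pp'}=E\varphi(x_p)\varphi(x_{p'})\in[0,1]$. Then $K_{pp}=1$, and $K_{pp'}=0$ at distances above $2h_*$.

For the *correcting* kind of type $(l,d)$, draw the following objects independently, and independently for each cell $\mathbf c$:

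- a tuple $(A_0,\dots,A_d,F)$ from $\nu_{l,d}$, normalized to mass one;
- signs $\sigma_1,\dots,\sigma_{d+1}$, uniform subject to having product one;
- a field $\varphi_{\mathbf c}$ defined like $\varphi$, but with independent uniform signs as coefficients.

With $A_j$ and $F$ evaluated at $x/h-\mathbf c$, set

$$W=\prod_{\mathbf c}\Big\{1+\eta\varphi_{\mathbf c}(x)(a_0uA_0+a_1\sigma_1A_1)+\eta\sum_{j=2}^da_j\sigma_jA_j\Big\},\qquad m=\eta a_{d+1}h^\beta\sum_{\mathbf c}\sigma_{d+1}F.$$

Fix a design in $\mathcal G$, with distinct points, and marks $u_p$. Expand in the parameters and discard every monomial divisible by some $a_j^2$. For either kind the result has the form

$$E\prod_pW(x_p,u_p)e^{\lambda_pm(x_p)}\equiv1+\Big(\prod_j\eta a_j\Big)\sum_pu_p\,\mathcal D(p),\tag{A.6}$$

where $\mathcal D(p)$ is a linear form in $\boldsymbol\lambda=(\lambda_p)$.

For the basic kind, Gaussian integration gives $\mathcal D(p)=h_*^\beta\sum_{p'}K_{pp'}\lambda_{p'}$.

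For the correcting kind, the expectation factorizes over cells. Within a cell, the signs $\sigma_j$ force a surviving monomial to contain all or none of $a_1,\dots,a_{d+1}$. The field $\varphi_{\mathbf c}$ forces it to contain both or neither of $a_0,a_1$. The terms with $a_0,\dots,a_d$ must come from distinct observations. Also, if $\chi(x_{p'}/h-\mathbf c)\ne0$ and $K_{pp'}\ne0$, then $x_p$ lies in cell $\mathbf c$. Lemma 3 therefore gives

$$\sum_d\|\nu_{l,d}\|\,\mathcal D^{(l,d)}(p)=h^\beta\sum_{p'\ne p}K_{pp'}\,\theta_l(p')\,\lambda_{p'}.$$

Here $\|\nu_{l,d}\|$ is the mass, and $\theta_l(p')\in[0,1]$ averages the cellwise values of $\theta_l$ with weights $\chi(x_{p'}/h-\mathbf c)^2$.

It follows that

$$\mathcal L_l(p)=\lambda_p+\mathcal E_l(p),\qquad\text{where }\ \mathcal E_l(p)=\sum_{p'\ne p}K_{pp'}\{1-\theta_l(p')\}\lambda_{p'},\tag{A.7}$$

is a linear combination of at most $J$ forms $\mathcal D(p)$. Its coefficients do not depend on the design and are $O(\Lambda^J/\kappa_l)$.

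#### The two priors

Write $p\sim p'$ for ordered pairs of distinct observations in one cluster. Define a symmetric matrix $\Gamma$ by

$$\boldsymbol\lambda^\top\Gamma\boldsymbol\lambda=\sum_{p\sim p'}\sum_{l,l'=0}^L\pi_{ll'}\mathcal L_l(p)\mathcal L_{l'}(p'),\qquad\pi_{ll'}=1\{l+l'=L\}-1\{l+l'=L-1\}.\tag{A.8}$$

A *block* consists of two independent perturbations. Their weights are multiplied and their means are added. For an observation $p$ in cluster $i$, they receive the marks $u_p=\xi_i+\xi'_p$ and $u'_p=\xi_i-\xi'_p$, where all $\xi_i,\xi'_p$ are independent uniform signs. Thus $Eu_pu'_{p'}=1\{p\sim p'\}$.

Let $\Psi(\mathbf a,\boldsymbol\lambda)$ be the expectation in (A.6) for a block, now averaged over the marks as well. It has $D'\le2J+2$ parameters. By (A.6) and the centering of the marks, the coefficient of the product of all parameters in $\log\Psi$ is

$$\eta^{D'}\sum_{p\sim p'}\mathcal D(p)\mathcal D'(p').\tag{A.9}$$

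Rescaling one of the two mean functions multiplies (A.9) by any chosen number in $[-1,1]$. By (A.5),

$$\Delta\,\Lambda^{2J}\eta^{-2J-2}/(\kappa_l\kappa_{l'})=o(1)\qquad\text{for }l+l'\le L.$$

So there are $O(\Lambda)$ rescaled blocks whose coefficients (A.9) add up to $\frac12\Delta\boldsymbol\lambda^\top\Gamma\boldsymbol\lambda$.

Choose a constant $J'\ge2J+2$ with $(\eta\Lambda)^{J'+1}\le N^{-3}$. Under $H_\pm$, take one independent copy of each block for every vector $\mathbf a^{\pm,j}$ of Lemma 4. Multiply all weights and add all means. Let $\Psi_\pm(\boldsymbol\lambda)$ be the product of the transforms of these copies.

We now turn this into a prior. Let $\omega$ collect all random objects except the marks, and let $\xi$ be the vector of cluster signs of one cluster, with one sign per copy. Let $w_\xi(x)$ be the total weight averaged over the observation signs, and put

$$z_\xi=\int w_\xi,\qquad z(\omega)=E_\xi z_\xi^n.$$

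Given $\omega$, let $f_i$ equal $w_\xi/z_\xi$ with probability proportional to $z_\xi^n$. The covariates of a cluster then have density $E_\xi\prod_jw_\xi(x_{ij})/z(\omega)$.

Let $\Omega$ be the event that all Gaussian coefficients relevant to $[0,1]^k$ are at most $\Lambda$ in absolute value. The prior is the law of $\omega$, reweighted by $z(\omega)^q1_\Omega$ and normalized. On $\Omega$, both $\|m\|_{C^\beta}$ and $\|f_i-1\|_\infty$ are $O(\eta\Lambda^2)$. Hence A1–A4 hold, and Lemma 2 applies.

The reweighting cancels the denominators $z(\omega)$. If the factor $1_\Omega$ is omitted, the design therefore has density proportional to $\Psi_\pm(0)$. Given the design, the vector $(m(x_p))_p$ then has moment generating function $\Psi_\pm(\boldsymbol\lambda)/\Psi_\pm(0)$.

On $\mathcal G$ this omission changes the law by $o(1)$. Indeed, given the design and the marks, each Gaussian coefficient is normal with variance one and mean $O(\eta)$, and there are only polynomially many of them. From now on we restrict to $\mathcal G$ and omit $1_\Omega$.

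#### Comparison of the mixtures

We first split the transform of each copy into factors of bounded dimension.

Let $p$ be an isolated observation in cluster $i$. In a correcting perturbation, the signs that determine $\varphi_{\mathbf c}(x_p)$ occur nowhere else. The term containing this field averages to zero, so the dependence on $u_p$ disappears. In a basic perturbation, $p$ contributes exactly

$$\exp\big\{\eta^2a_0a_1h_*^\beta u_p\lambda_p+\tfrac12\eta^2a_1^2h_*^{2\beta}\lambda_p^2\big\}.$$

Thus $\xi_i$ interacts with the isolated observations of its cluster only through $\bar\lambda_i$, the sum of their $\lambda_p$.

The transform of a copy is consequently a product of factors of four types:

1. one for each isolated observation, depending on $\lambda_p$;
2. one for each occupied cell with no crowded observation, depending on the $\lambda_p$ in that cell;
3. one for each cluster with no crowded observation, depending on $\bar\lambda_i$;
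4. one for each component, depending on the $\lambda_p$ in the cells that meet it and on the $\bar\lambda_i$ of the clusters that meet it.

There are $O(N)$ factors, and their index set is the same for all copies. Factor $g$ is the transform of a positive measure of bounded dimension, evaluated at $\boldsymbol\lambda_g=E_g^\top\boldsymbol\lambda$. The columns of $E_g$ are coordinate vectors, or indicators of the isolated observations of a cluster. Each column is used a bounded number of times, and each cluster has at most $J$ crowded observations. Hence, for some $c_0>0$,

$$c_0\sum_gE_gE_g^\top\preceq V.\tag{A.10}$$

For complex $\mathbf a$ and $\boldsymbol\lambda_g$ with $\eta|\mathbf a|(1+|\boldsymbol\lambda_g|)\le c$, each factor is analytic and within $1/2$ of one. This holds because it involves only a bounded number of weights, marks and Gaussian variables. By Cauchy's estimates, for $|\boldsymbol\lambda_g|\le\Lambda$ and $\mathbf a\in[-1,1]^{D'}$, its logarithm differs from its Taylor polynomial of degree $J'$ in $\mathbf a$ by $O(N^{-3})$.

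The two parameters that scale the means enter only through their products with $\boldsymbol\lambda_g$, and $\boldsymbol\lambda_g$ enters in no other way. The coefficient of the product of all parameters is therefore a real quadratic form in $\boldsymbol\lambda_g$, of size $O(\eta)$.

Let $\Psi_{\pm,g}$ be the product of factor $g$ over all copies. Lemma 4 gives

$$\log\Psi_{+,g}-\log\Psi_{-,g}=\tfrac12\boldsymbol\lambda_g^\top Q_g\boldsymbol\lambda_g+O(N^{-2}),\qquad|\boldsymbol\lambda_g|\le\Lambda,\tag{A.11}$$

with $\|Q_g\|=o(1)$ uniformly. Since logarithms add over the factors, the choice of the blocks gives

$$\sum_gE_gQ_gE_g^\top=\Delta\Gamma.$$

At $\boldsymbol\lambda=0$, (A.11) yields $\Psi_+(0)/\Psi_-(0)=1+O(1/N)$. The two laws of the design are thus at distance $o(1)$.

Given the design, $(m(x_p))_p$ is distributed as $\mathbf m_\pm=\sum_gE_gU_{\pm,g}$, where the $U_{\pm,g}$ are independent with transforms $\Psi_{\pm,g}/\Psi_{\pm,g}(0)$. Compare

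$$U_{+,g}+\mathcal N(0,c_0I)\qquad\text{and}\qquad U_{-,g}+\mathcal N(0,c_0I+Q_g).$$

By (A.11) at imaginary arguments, and by Gaussian decay beyond radius $\Lambda$, their characteristic functions differ by $O(N^{-2})$ in $L^1$. Their densities therefore differ by $O(N^{-2})$ uniformly. Given the marks, $U_{\pm,g}$ is a sum of $O(\Lambda)$ bounded or Gaussian vectors of scale $O(\eta)$. So both laws put mass $O(N^{-2})$ outside the ball of radius $\Lambda$, and their total variation distance is $O(\Lambda^CN^{-2})$.

Multiply by $E_g$, sum over $g$, and add the remaining Gaussian noise allowed by (A.10). Uniformly on $\mathcal G$,

$$\operatorname{TV}\big\{\mathbf m_++\mathcal N(0,V),\ \mathbf m_-+\mathcal N(0,V+\Delta\Gamma)\big\}=o(1).\tag{A.12}$$

#### Replacing $\Gamma$ by $\Gamma_0$

We have $V+\Delta\Gamma_0\succeq V/2$. The Gaussian Kullback–Leibler formula and Pinsker's inequality show that replacing $\Gamma$ by $\Gamma_0$ in (A.12) costs at most

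$$C\Delta\,\|V^{-1/2}(\Gamma-\Gamma_0)V^{-1/2}\|_F.\tag{A.13}$$

Since $\sum_{l'}\pi_{ll'}=1\{l=L\}$, (A.7) and (A.8) give

$$\boldsymbol\lambda^\top(\Gamma-\Gamma_0)\boldsymbol\lambda=\sum_{p\sim p'}\Big\{2\,\mathcal E_L(p)\lambda_{p'}+\sum_{l,l'}\pi_{ll'}\mathcal E_l(p)\mathcal E_{l'}(p')\Big\}.\tag{A.14}$$

Call a cluster *exceptional* if it contributes a nonzero term to (A.14).

Coordinate vectors and cluster indicators have norm at most one after multiplication by $V^{-1/2}$. Summing first over $p'$ in the first term, we see that a component contributes a matrix of normalized Frobenius norm $O(\Lambda)$. Different components involve disjoint sets of clusters. The squared norm in (A.13) is thus at most $C\Lambda^2$ times the number of exceptional clusters.

If $\mathcal E_l(p)\ne0$, Lemma 3 provides $1\le g<J$ further observations $p_1,\dots,p_g$ within $6h$ of $x_p$ such that

$$\frac{|x_p-x_{p_1}|}{h}\prod_{j=2}^g\frac{|x_{p_j}-x_{p_1}|}{h}\le C\tau_l.$$

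By dyadic decomposition, the set of $(u_1,\dots,u_g)\in[-6,6]^{kg}$ with $\prod|u_j|\le C\tau_l$ has volume $O(\Lambda^J\tau_l^k)$. Since $Nh^k\le1$, the expected number of such witness tuples, given $x_p$ and the densities, is

$$O(\Lambda^J\tau_l^k)=O(\Lambda^J2^{-kl}/n).$$

On $\mathcal G$, two crowded observations of one cluster have disjoint witnesses, so the two bounds multiply. The expected number of exceptional clusters on $\mathcal G$ is therefore at most

$$Cq\Big\{n\cdot\frac{\Lambda^J2^{-kL}}{n}+n^2\Lambda\cdot\frac{\Lambda^{2J}2^{-kL}}{n^2}\Big\}\le C\Lambda^{2J+1}\psi^{-2}.\tag{A.15}$$

Hence (A.13) has expectation $O(q^{-\epsilon}\Lambda^{J+2})=o(1)$. Together with (A.12) and the comparison of the designs, this proves the lower bound. ∎

### A.3. Appendix C: proof of Theorem 2

Put $\psi=q^{-e}$, $w=\psi^{1/\alpha}$ and $t=1/(qw^{2r}\psi^2)$. By the definition of $e$,

$$t\le1\qquad\text{and}\qquad q^{-2\beta/k}t^{\beta_1/k}\le\psi,\tag{A.16}$$

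and at least one of these is an equality.

**Upper bound.** Use two observations from each cluster in $I_0$, and one from each cluster in $I_1$ and $I_2$. Take $h=1/\lceil q^{1/k}\rceil$. Let $\mathcal W\subset[0,1]^{2r}$ be a cube of side $w$ containing $(z,z')$.

A *double match* consists of a cluster $i\in I_0$ with $(z_{i1},z_{i2})\in\mathcal W$, a match for its first observation in $I_1$ with $\varrho=h$, and a match for its second observation in $I_2$ with $\varrho=ht^{1/k}$. Let $Y$ be the product of the two contrasts. Given all covariates, $Y$ has bounded second moment and mean

$$\gamma(z_{i1},z_{i2})+O(h^{2\beta}t^{\beta_1/k})=\gamma(z_{i1},z_{i2})+O(\psi).$$

Regress $Y$, over all double matches, on the polynomials in $(z_{i1},z_{i2})$ of degree less than $\alpha$. Use a basis that is orthonormal for the uniform law on $\mathcal W$. Evaluate the fit at $(z,z')$ and truncate to $[-R,R]$.

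Given $x_{i1},x_{i2}$ with $(z_{i1},z_{i2})\in\mathcal W$, the expected number of double matches of cluster $i$ is of exact order $t$. The expected Gram matrix therefore has all its eigenvalues of order $qw^{2r}t=\psi^{-2}$.

Double matches that share a cluster share an observation. Each further cluster has $O(q)$ choices and must place an observation in a specified cube of volume $O(1/q)$. So each double match overlaps a bounded expected number of others. As in Appendix A.1, all entries of the normal equations have variance $O(\psi^{-2})$.

The Gram matrix is thus at least $c\psi^{-2}I$, except with probability $O(\psi^2)$. Subtract from $Y$ the Taylor polynomial of $\gamma$ at $(z,z')$, whose error on $\mathcal W$ is $O(w^\alpha)=O(\psi)$. The right side of the normal equations then has mean and standard deviation $O(\psi^{-1})$. The risk is $O(\psi)$.

**Lower bound.** Choose a smooth $0\le g\le1$ with $g(z)=g(z')=1$, support of volume $O(w^r)$, and $\|g\otimes g\|_{C^\alpha}\le Cw^{-\alpha}$. With $\Delta=q^{-\epsilon}\psi$, compare the Gaussian models

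$$H_+:\ \gamma=1,\ \sigma^2=1,\qquad H_-:\ \gamma=1+\Delta\,g\otimes g,\ \sigma^2=1-\Delta g^2.$$

Both satisfy A2 and A3′. Their covariance matrices are $V$ and $V+\Delta\Gamma_0$, where now $(\Gamma_0)_{pp'}=g(z_p)g(z_{p'})1\{p\sim p'\}$.

If $t=1$, take $m=0$ and a uniform design. The Kullback–Leibler divergence is $O(\Delta^2qw^{2r})=o(1)$.

Otherwise the second relation in (A.16) is an equality. Repeat Appendix A.2 with $L$ the least integer such that $2^{kL}\ge1/t$, and with every weight $W(x,u)$ replaced by $W(x,g(z)u)$, where $z$ is the corresponding part of $x$. Only the following points change.

1. Inequality (A.5) now follows from the equality in (A.16).
2. Each summand over $p\sim p'$ in (A.8), (A.9) and (A.14) acquires the factor $g(z_p)g(z_{p'})$.
3. The variable $\bar\lambda_i$ becomes the sum of $g(z_p)\lambda_p$ over the isolated observations. Inequality (A.10) still holds because $n$ is fixed.
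4. We add to $\mathcal G$ the condition that no two observations of one cluster are within $12h$. It fails with probability $O(qh^k)=o(1)$.

An exceptional cluster must now have two observations in the support of $g$, and its witnesses lie in other clusters. The bound (A.15) becomes

$$C\Lambda^{2J+1}qw^{2r}2^{-kL}\le C\Lambda^{2J+1}\psi^{-2}.$$

The two mixtures are again at distance $o(1)$, while their values of $\gamma(z,z')$ differ by $\Delta$. ∎
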